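# Directed Low-Diameter Decomposition Is as Hard to Parallelize as Reachability and Exact Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashvinkumar et al. reduced the low-diameter decomposition (LDD) of a directed graph to polylogarithmically many single-source shortest path (SSSP) computations. This paper proves a converse in the parallel model. Suppose we are given any algorithm for directed LDD that returns only the set of removed edges. We give randomized parallel reductions that compute

- single-source reachability and strongly connected components, with polylogarithmic overhead in work and span, if the LDD has polylogarithmic loss, and
- exact single-source distances for polynomially bounded integer weights, with $n^{o(1)}$ overhead, if the LDD has loss $n^{o(1)}$.

Directed LDD, non-negative-weight SSSP and negative-weight SSSP therefore have the same span at almost-linear work, up to $n^{o(1)}$ factors. The reduction from non-negative-weight SSSP also works in CONGEST, provided that the LDD algorithm labels its clusters.

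The main technical contribution is a way to read reachability information off an edge set that may contain many irrelevant edges. We attach to the input graph small instances of directed multicut with a large integrality gap. The LDD cannot afford to separate all their terminal pairs, and a pair that it leaves connected lets us shorten a list of candidate ancestors.

## 1 Introduction

A low-diameter decomposition of a directed graph, with parameter $d$, is a random set of edges whose removal leaves strongly connected components (SCCs) of weak diameter at most $d$. It has *loss* $L$ if an edge of weight $w$ is removed with probability at most about $Lw/d$. This is the tool behind the near-linear-time algorithm for negative-weight SSSP of Bernstein, Nanongkai and Wulff-Nilsen [4]. Sequentially, loss $O(\log n\log\log n)$ is achievable in near-linear time [5].

In the parallel and distributed models, Ashvinkumar, Bernstein, Cao, Grunau, Haeupler, Jiang, Nanongkai and Su [1] obtain loss $O(\log^2 n)$ from polylogarithmically many calls to non-negative-weight SSSP. They use it to reduce negative-weight SSSP to $n^{o(1)}$ such calls. Fischer, Haeupler, Latypov, Roeyskoe and Sulser [9] later made that overhead polylogarithmic.

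In undirected graphs, decomposition does not require exact distances. An LDD with polylogarithmic loss can be built from approximate distances, with near-linear work and polylogarithmic span [2, 14]. The same bounds are a long-standing open problem for directed reachability.

Directed LDD also looks easier than reachability. Its loss can be generous, its output need not say what the components are, and on an acyclic graph the empty set is a correct answer. This suggests a question: *are the shortest-path calls in [1] necessary, or can a directed LDD be parallelized better than SSSP?* We show that it cannot, up to subpolynomial factors.

**Main Results.** Throughout, $L$ is an integer with $\log n\le L\le n$ that bounds the loss of the given LDD algorithm on all graphs we submit to it.

**Theorem 1 (Reachability from LDD).** There is a randomized parallel algorithm that, with high probability, computes the SCCs of a directed graph with $n$ vertices and $m$ edges, and the vertices reachable from a given source. It makes $L^{O(1)}$ calls to an LDD algorithm of loss $L$, and otherwise uses $mL^{O(1)}$ work and $L^{O(1)}$ span. Every call has $nL^{O(1)}$ vertices, $mL^{O(1)}$ edges, weights in $\{0,1\}$, and $d=16L$.

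Conversely, the LDD algorithm of [1] only inspects balls of radius at most $d$. With weights in $\{0,1\}$, such a ball costs $d+1$ reachability computations. So LDD with these weights, polylogarithmic $d$ and polylogarithmic loss is equivalent to reachability up to polylogarithmic factors. With general weights, it becomes equivalent to exact SSSP.

**Theorem 2 (Exact SSSP from LDD).** For some $\Phi=2^{O(\sqrt{\log n\log L})}$, there is a randomized parallel algorithm that, with high probability, computes exact single-source distances in a directed graph with polynomially bounded non-negative integer weights. It makes $\Phi$ calls to an LDD algorithm of loss $L$, on graphs with $nL^{O(1)}$ vertices and $mL^{O(1)}$ edges. It otherwise uses $m\Phi$ work and $\Phi$ span.

**Corollary 3.** Fix $\delta\ge0$, and consider directed graphs with polynomially bounded integer weights. If one of the following problems has a randomized algorithm with $m^{1+o(1)}$ work and $n^{\delta+o(1)}$ span, then all of them do:

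1. LDD with loss $n^{o(1)}$;
2. LDD with loss $O(\log^2n)$;
3. non-negative-weight SSSP;
4. negative-weight SSSP.

We know of no earlier reduction from reachability or SSSP to the edge set of an LDD. The closest result is due to Haeupler, Jiang and Saranurak [10]. They show that exact directed SSSP is equivalent, up to subpolynomial factors, to exact undirected SSSP and to $(1+1/\mathrm{polylog}\,n)$-approximate SSSP on acyclic graphs. Those problems return distances, whereas an LDD returns no distances, paths or components.

### 1.1 Further Contributions

**Removing cycles.** Theorem 1 uses a reduction from reachability in general graphs to reachability in directed acyclic graphs (DAGs) with polylogarithmic overhead (Lemma 10). The reduction in [10] has subpolynomial overhead, but also preserves approximate distances.

**The distributed model.** Call an LDD algorithm *labelled* if every vertex also learns an identifier of its SCC after the removal. The scaling algorithm of [1] uses its decomposition in this form.

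**Theorem 4.** Suppose a labelled LDD of loss $L$ can be computed in $T(n,D)$ CONGEST rounds on networks with at most $n$ vertices and undirected hop-diameter at most $D$. Then exact SSSP with polynomially bounded non-negative integer weights can be solved with high probability in $(T(3n,O(D))+D)\cdot2^{O(\sqrt{\log n\log L})}$ rounds.

### 1.2 Organization

Section 2 fixes definitions, and Section 3 explains the obstacles and the origins of the techniques. Sections 4 and 5 prove Theorem 1, first for DAGs and then in general. Section 6 proves the remaining results, and Section 7 lists open problems.

## 2 Definitions and Preliminaries

Graphs $G=(V,E,w)$ are directed. Unless stated otherwise, weights are polynomially bounded non-negative integers. We assume $m\ge n\ge8$ and write $[x]=\{1,\dots,x\}$. SSSP asks for the distances from a source $s$. With negative weights, it may instead report that a negative cycle exists.

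For $A\subseteq V$, let $\mathrm{Ball}^{out}(A,r)=\{v:\mathrm{dist}(A,v)\le r\}$, and define $\mathrm{Ball}^{in}$ symmetrically. *Reweighting* by a price function $\phi$ replaces $w(u,v)$ with $w(u,v)+\phi(u)-\phi(v)$. If $\phi(s)=0$, this lowers $\mathrm{dist}(s,v)$ by exactly $\phi(v)$.

The parallel model is the CRCW PRAM. "With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$. Here $n$ always refers to the original input.

**Definition 5 (LDD algorithm of loss $L$).** Given an $N$-vertex graph $G$ and an integer $d\ge1$, the algorithm returns a random set $E^{rem}\subseteq E$ with two properties.

- **(D1)** With high probability, $\mathrm{dist}_G(u,v)\le d$ for all $u,v$ in the same SCC of $G\setminus E^{rem}$.
- **(D2)** Every edge $e$ satisfies $\Pr[e\in E^{rem}]\le L\,w(e)/d+N^{-3}$.

Different calls use independent randomness. Within a call, edges may be correlated arbitrarily. We make polynomially many calls, so a union bound covers all failures of (D1), and we do not mention them again.

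Every graph we submit has no loops or parallel edges, and is padded with isolated vertices so that $N\ge n$. In particular,

$$\text{the terms }N^{-3}\text{ in (D2) sum to at most }1/4\text{ over all edges.}\tag{1}$$

Zero weights are only a convenience. If the algorithm requires positive weights, submit weights $LN^3w(e)+1$ and parameter $LN^3d$. This preserves (D1) and at most doubles the additive term, which all our estimates allow.

We use the following result only for Corollary 3.

**Fact ([1]).** Suppose non-negative-weight SSSP has a parallel algorithm with work $W(m,n)$ and span $S(m,n)$. Then LDD with loss $O(\log^2n)$ has one with work $\tilde O(W)$ and span $\tilde O(S)$. Negative-weight SSSP has one with work $Wn^{o(1)}$ and span $Sn^{o(1)}$.

## 3 High Level Overview

Let $R$ be the set of vertices reachable from $s$. If the LDD were labelled, finding $R$ would be easy: add an edge from every vertex to $s$, make all weights zero, and read off the component of $s$. But the edge set returned on this instance can be empty.

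**Obstacle 1: Removed edges prove nothing.** The LDD may remove any additional edges that fit within its budget. We therefore draw conclusions from edges that it *keeps*.

We build a gadget with $k=L^{O(1)}$ terminal pairs $(x_j,y_j)$. Each pair is at distance more than $d$, but separating all pairs exceeds the budget. We attach $k$ blocks of vertices to the $x_j$ and join every $y_j$ to $s$.

Suppose pair $j$ stays connected and block $j$ meets $R$. Then $y_j$ lies in the component of $s$, so a short path leads from $s$ to $y_j$. That path must enter the gadget through a different block. Thus block $j$ is never the *only* block meeting $R$, and we may discard it.

This does not decide whether any particular vertex is in $R$. It does let us run pointer jumping on a DAG while keeping fewer than $k$ pointers per vertex.

The gadget is a polynomial integrality gap instance for directed multicut. Such instances are due to Chuzhoy and Khanna [8]. Our version uses their two ingredients, random layers and a device that excludes paths mixing different pairs. For the latter we use directions in convex position, as in Hesse [11]. Pruning a list while preserving its disjunction is an idea from the study of membership comparable sets [3, 13].

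**Obstacle 2: Cycles.** In a general graph, the pointers can go around a cycle forever. We maintain an edge set whose removal leaves a DAG, and halve it repeatedly by contracting mutually reachable vertices. The halving step is a variant of the decomposition algorithm of [1].

**Obstacle 3: Rough balls.** With reachability available, an LDD yields balls whose radius is uncertain by a factor $4L$. Klein and Subramanian [12] obtain exact distances by repeated reweighting with approximate price functions. Rozhoň et al. [15] construct such functions from $(1+O(1/\log n))$-approximate distances by smoothing them one scale at a time (see also [7]). We follow this plan. Our balls are much less accurate, so we use few, widely spaced scales, and we give the argument in full.

## 4 Reachability in Acyclic Graphs

This section proves the following lemma.

**Lemma 6.** Single-source reachability in a DAG can be computed with high probability within the bounds of Theorem 1.

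### 4.1 The Gadget

Set
$$\ell=16L+1,\qquad M=4\ell^2,\qquad q=256\ell.$$
The set of *points* is $P=[M]\times[2qM]\times[2q^2M]$. For each $a\in[q]$, $b\in[qM]$ and $c\in[q^2M]$ there is a *line of direction $a$*, namely the sequence
$$(t,\ b+ta,\ c+ta^2),\qquad t=1,\dots,M.$$
Distinct lines of the same direction are disjoint. Number the lines $\Lambda_1,\dots,\Lambda_k$. Since $k=q^4M^2$ and $|P|=4q^3M^3$, we have $k\ell=16|P|$.

For every $j$ and every $p\in\Lambda_j$, choose a *letter* $\chi_j(p)\in[\ell]$ independently and uniformly.

The gadget $\Gamma$ has vertices $p^-,p^+$ for each point and $x_j,y_j$ for each line. Each point has a *point edge* $(p^-,p^+)$ of weight 1. Each line $\Lambda_j$ contributes the following edges of weight 0:

- $(x_j,p^-)$ if $\chi_j(p)=1$;
- $(p^+,p'^-)$ if $p$ comes anywhere before $p'$ on $\Lambda_j$ and $\chi_j(p')=\chi_j(p)+1$;
- $(p^+,y_j)$ if $\chi_j(p)=\ell$.

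The gadget has $L^{O(1)}$ vertices and edges.

**Claim 7.** Every path from $x_j$ to $y_j$ in $\Gamma$ has weight exactly $\ell$.

*Proof.* Let $a$ be the direction of $\Lambda_j$, and define $f(p)=p_3-2ap_2+a^2p_1$. Moving $t>0$ steps along a line of direction $a'$ increases $f$ by $t(a'-a)^2$. So $f$ never decreases along the points visited by the path.

The first and last of these points lie on $\Lambda_j$, where $f$ is constant. Hence every move has direction $a$. Lines of direction $a$ are disjoint, so every move is an edge contributed by $\Lambda_j$. The visited points therefore carry the letters $1,2,\dots,\ell$, and each contributes weight 1. ∎

Say that line $j$ *survives* a set $S\subseteq P$ if the letters on $\Lambda_j\setminus S$ contain $1,2,\dots,\ell$ as a subsequence. In that case some path from $x_j$ to $y_j$ avoids the point edges of $S$. Define
$$\mathrm{load}(S)=\sum_j|S\cap\Lambda_j|.$$

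**Claim 8.** With probability at least $1-e^{-|P|}$ over the letters, every $S\subseteq P$ with $\mathrm{load}(S)\le kM/4$ has a surviving line.

*Proof.* Fix such a set $S$. At least $k/2$ lines have at least $M/2=2\ell^2$ points outside $S$.

On such a line, scan these points in order, looking for the next letter needed. Each point supplies it with probability $1/\ell$, whatever happened earlier. By a Chernoff bound, the line fails to survive with probability at most
$$\Pr[\mathrm{Bin}(2\ell^2,1/\ell)<\ell]\le e^{-\ell/4}.$$
Different lines have independent letters. So all lines fail with probability at most $e^{-k\ell/8}=e^{-2|P|}$. A union bound over the at most $2^{|P|}$ sets $S$ finishes the proof. ∎

Since $|P|\ge L^9\ge\log^9n$, this event has high probability. We sample $\Gamma$ once and assume from now on that the event holds.

### 4.2 Prune

**Lemma 9 (Prune).** Let $H$ be a directed graph, and let $R$ be the unknown set of vertices reachable from $s$. Suppose each vertex $v$ has a set $C(v)\subseteq V(H)$, called its list. With $O(k\log n)$ LDD calls we can, with high probability, replace each list by a subset of size less than $k$, so that every list that met $R$ still meets $R$.

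**Algorithm.** Repeat the following round $O(k\log n)$ times. Call $v$ *active* if $|C(v)|\ge k$.

1. For each active $v$, split $C(v)$ into $k$ blocks whose sizes differ by at most one.
2. Give all edges of $H$ weight 0. For each active $v$, add a copy $\Gamma_v$ of the gadget. For each $j$, add zero-weight edges from the vertices of block $j$ to $x_j$, and from $y_j$ to $s$.
3. Call the LDD on this graph with $d=\ell-1=16L$. If it removes a zero-weight edge, end the round.
4. For each active $v$, let $S_v$ be the set of points whose edges in $\Gamma_v$ were removed. If some line survives $S_v$, choose one such line $j$ and delete block $j$ from $C(v)$.

*Proof of Lemma 9.* **Correctness.** Suppose the deleted block $j$ of $C(v)$ contains a vertex $u\in R$. No zero-weight edge was removed, and line $j$ survives. So there is a closed walk
$$s\leadsto u\to x_j\leadsto y_j\to s$$
that avoids $E^{rem}$. By (D1), the submitted graph contains a simple path from $s$ to $y_j$ of weight at most $\ell-1$.

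Every edge leaving a gadget ends at $s$, so this simple path never leaves a gadget. It therefore runs inside $H$ to some vertex $u'$, takes an edge $(u',x_i)$ into $\Gamma_v$, and stays there. Claim 7 rules out $i=j$. So $u'$ is a vertex of $R$ in a block of $C(v)$ that was kept.

**Progress.** Condition on all earlier rounds, and fix an active $v$. By (D2), each point edge is removed with probability at most $1/16+N^{-3}\le1/8$. Hence $\mathbb E[\mathrm{load}(S_v)]\le kM/8$. By Markov's inequality, the load is at most $kM/4$ with probability at least $1/2$.

By (1), the probability that any zero-weight edge is removed is at most $1/4$. Claim 8 now shows that $v$ loses a block with probability at least $1/4$.

A block has at least $\lfloor|C(v)|/k\rfloor\ge|C(v)|/(2k)$ elements. Let $Z_v=|C(v)|$ while $v$ is active, and $Z_v=0$ afterwards. Each round multiplies $\mathbb E[Z_v]$ by at most $1-1/(8k)$. After $O(k\log n)$ rounds, no vertex is active, with high probability. ∎

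### 4.3 Pointer Jumping (Proof of Lemma 6)

Let $H$ be the input DAG. Set $C(s)=\{s\}$. For $v\ne s$, let $C(v)$ be the set of in-neighbors of $v$. Repeat the following two steps $\lceil\log_2|V(H)|\rceil$ times:

1. Run Prune.
2. Simultaneously replace each $C(v)$ by $\bigcup_{u\in C(v)}C(u)$.

Finally, report $v$ as reachable if and only if $s\in C(v)$.

**Correctness.** The list $C(s)$ never changes. We claim that two properties hold after $i$ iterations.

- **(I1)** Every $u\in C(v)$ has a path to $v$. If $u\ne s$, it has one with at least $2^i$ edges.
- **(I2)** If $v\in R$, then $C(v)$ meets $R$.

Both hold initially, and Prune preserves both. Consider step 2, and let $u\in C(v)$ and $u'\in C(u)$. Concatenating their paths gives a path from $u'$ to $v$, because $H$ is acyclic. If $u'\neq s$ then also $u\ne s$, so this path can be taken to have at least $2^{i+1}$ edges. This proves (I1). Applying (I2) twice proves (I2).

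Every path in $H$ has fewer than $|V(H)|$ edges. So (I1) implies that every final list is contained in $\{s\}$. By (I1) and (I2), it contains $s$ exactly when $v\in R$.

**Complexity.** There are $O(k\log^2n)=L^{O(1)}$ calls. The lists have total size $O(m)$ initially and $O(nk^2)$ afterwards. Each submitted graph therefore has $nL^{O(1)}$ vertices and $mL^{O(1)}$ edges. Building it, scanning each line and removing duplicates from lists take $mL^{O(1)}$ work and $L^{O(1)}$ span. ∎

**Remark (deterministic decompositions).** The authors of [1] ask for a deterministic variant of their LDD. Consider a variant that accepts edge costs $c$, satisfies (D1), and guarantees $c(E^{rem})\le(L/d)\sum_ec(e)w(e)$.

Give the edge of point $p$ in $\Gamma_v$ a cost of $|C(v)|$ times the number of lines through $p$. Give each zero-weight edge a cost larger than the sum of these. Then no zero-weight edge is removed, and
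$$\sum_v Z_v\,\mathrm{load}(S_v)\le\frac{kM}{16}\sum_vZ_v.$$
So lists carrying at least $3/4$ of $\sum_vZ_v$ lose a block in every round. With a gadget satisfying Claim 8 supplied as $L^{O(1)}$ bits of advice, this variant gives *deterministic* DAG reachability within the same bounds.

## 5 Strongly Connected Components

Theorem 1 follows from Lemma 6 and the next lemma, since $L\ge\log n$.

**Lemma 10.** With high probability, SCCs and single-source reachability in a directed graph can be computed with $\tilde O(1)$ reachability calls on DAGs with $O(n)$ vertices and $O(m)$ edges. The additional work is $\tilde O(m)$ and the additional span is $\tilde O(1)$.

### 5.1 Algorithm Overview

We maintain a multigraph $Q$, obtained from $G$ by contracting sets of mutually reachable vertices. We also maintain $F\subseteq E(Q)$ such that $Q\setminus F$ is acyclic. Initially $Q=G$ and $F=E$.

In each iteration, give the edges of $F$ weight 1 and all other edges weight 0. We compute an ordered partition of $V(Q)$, and call an edge *backward* if it goes from a later part to an earlier one.

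The procedure follows the light/heavy scheme of [1, 4]. In place of their geometric radii it uses the random order of Călinescu, Karloff and Rabani [6]. Let $r=\Theta(\log^2n)$ be sufficiently large. Start with $U=V(Q)$, and measure distances in $Q[U]$.

1. Sample $\Theta(\log n)$ vertices of $U$ independently and uniformly. Call $v$ *out-light* if $\mathrm{Ball}^{out}(v,r)$ contains at most a $0.6$ fraction of the samples. Define *in-light* symmetrically. A vertex that is neither is *heavy*.
2. Order the out-light vertices uniformly at random, and independently choose a uniform $\rho\in[r]$. Let $A_{out}$ be the union of $\mathrm{Ball}^{out}(v,\rho)$ over the shortest prefix for which this union has at least $0.1|U|$ vertices. If there is no such prefix, use all out-light vertices. Construct $A_{in}$ symmetrically.
3. Replace $U$ by the sequence $A_{in}\setminus A_{out}$, $\ U\setminus(A_{in}\cup A_{out})$, $\ A_{out}$. Recurse on each nonempty set with at most $0.9|U|$ vertices. A larger set becomes a final part.

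The recursion has depth $O(\log n)$.

### 5.2 Analysis

**Claim 11.** With high probability, every final part lies in one SCC of $Q$. No zero-weight edge is backward, and each edge of $F$ is backward with probability at most $1/2$.

*Proof.* By Chernoff bounds, the following holds with high probability throughout the recursion. The relevant ball of a light vertex has at most $0.7|U|$ vertices, and both balls of a heavy vertex have more than $|U|/2$.

It follows that $|A_{in}|,|A_{out}|<0.8|U|$, so only the middle set can become final. If it does, then $|A_{in}|,|A_{out}|<0.1|U|$, so these two sets cover all light vertices. Any $u,v$ in the final part are thus heavy. The out-ball of $u$ meets the in-ball of $v$, so $u$ reaches $v$.

An edge becomes backward only by leaving $A_{out}$ or entering $A_{in}$. A zero-weight edge can do neither.

Suppose a unit-weight edge $(x,y)$ leaves $A_{out}$. Let $v$ be the first vertex in the random order with $\mathrm{dist}(v,x)\le\rho$. It belongs to the chosen prefix and its ball misses $y$, so $\mathrm{dist}(v,x)=\rho$.

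Number the out-light vertices $v_1,v_2,\dots$ by non-decreasing distance to $x$. The event $v=v_i$ then requires that $\rho=\mathrm{dist}(v_i,x)$ and that $v_i$ precede $v_1,\dots,v_{i-1}$. This has probability at most $1/(ri)$. Summing over $i$, both directions and all recursion levels gives $O(\log^2n/r)\le1/2$. ∎

*Proof of Lemma 10.* Contract the final parts, and let the new $F$ be the set of backward edges. All other remaining edges go forward, so the new $Q\setminus F$ is acyclic.

By Claim 11, each iteration at least halves $\mathbb E|F|$. After $O(\log n)$ iterations, $F$ is empty with high probability. Then $Q$ is a DAG whose vertices are the SCCs of $G$, and one more call solves reachability.

It remains to implement an iteration. Sets at the same recursion depth are disjoint, so we delete the edges between them and process them together.

The out-ball of radius $\rho$ around a set takes $\rho+1$ reachability calls on the zero-weight edges, alternating with single steps along unit-weight edges. Each call uses a new source joined to the vertices found so far, so its input is a DAG. In-balls are symmetric.

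Step 1 needs only the balls around the samples. Step 2 finds its prefix by binary search. The total number of calls is polylogarithmic. ∎

## 6 Exact Distances

We now use LDD calls together with reachability calls, which Theorem 1 supplies. Put $\alpha=4L+2$.

### 6.1 Grow

**Lemma 12 (Grow).** Given $G$, a set $A\subseteq V$ and an integer $r\ge1$, we can use $O(\log n)$ LDD and reachability calls to find a set $B$ that no zero-weight edge leaves. With high probability,
$$\mathrm{Ball}^{out}(A,r)\subseteq B\subseteq\mathrm{Ball}^{out}(A,4Lr).$$

*Proof.* Add a vertex $z$ with zero-weight edges to all of $A$ and from all of $V$. Then $\mathrm{dist}(z,v)=\mathrm{dist}_G(A,v)$.

In one trial, call the LDD with $d=4Lr$. Discard the trial if a zero-weight edge is removed. Otherwise collect the vertices reachable from $A$ in $G\setminus E^{rem}$. No zero-weight edge leaves this set. Its vertices lie in the SCC of $z$, so by (D1) they are within distance $4Lr$ of $A$.

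For $v\in\mathrm{Ball}^{out}(A,r)$, fix a shortest path from $A$ to $v$. By (D2) and (1), the probability of removing an edge of this path or any zero-weight edge is at most $1/4+1/4$. So $v$ is collected with probability at least $1/2$. Let $B$ be the union over $O(\log n)$ trials. ∎

### 6.2 Refine

An *$r$-layering* is a function $\lambda:V\to\mathbb Z_{\ge0}$ with $\lambda(s)=0$ and the following properties.

- **(P1)** $\lambda(v)-\lambda(u)\le\lceil w(u,v)/r\rceil$ for every edge $(u,v)$.
- **(P2)** $\lambda(v)-\lambda(u)\le1$ whenever $\mathrm{dist}(u,v)\le r$.

Reweighting by a 1-layering keeps all weights non-negative.

**Lemma 13 (Refine).** Let $K\ge2$ and $r\ge1$ be integers, and let $\lambda$ be an $\alpha Kr$-layering. With $K-1$ calls to Grow, we can compute with high probability an $r$-layering of the form
$$\lambda'(v)=K(\lambda(v)-1)+g(v),\qquad g(v)\in[K].$$
Moreover, $g(v)=K$ whenever $v$ is at distance more than $\alpha Kr$ from $\{u:\lambda(u)<\lambda(v)\}$.

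**Algorithm.** Build a graph $G'$ on the vertices with $\lambda\ge1$ and a new source $\sigma$. Keep the edges that lie within a layer. Replace each edge $(u,v)$ of $G$ with $\lambda(u)<\lambda(v)$ by an edge $(\sigma,v)$ of the same weight, keeping the lightest among parallel edges. By (P1), the edges out of $\sigma$ have positive weight.

Let $B_0=\{\sigma\}$, and let $g(x)$ denote the first index $j$ with $x\in B_j$. For $j=1,\dots,K-1$, do the following.

1. Let $A_j$ consist of $B_{j-1}$ and the heads of all edges $(x,v)$ of $G'$ with $x\in B_{j-1}$ and $g(x)+\lceil w(x,v)/(2r)\rceil\le j$.
2. Let $B_j=\mathrm{Grow}(G',A_j,r)$.

Set $g=K$ on all remaining vertices, including those of layer 0.

*Proof of Lemma 13.* We first establish three properties of $g$.

- **(G1)** $g(v)\le g(x)+\lceil w(x,v)/(2r)\rceil$ for each edge $(x,v)$ of $G'$.
- **(G2)** $g(v)\le g(x)+1$ if $\mathrm{dist}_{G'}(x,v)\le r$.
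- **(G3)** $\mathrm{dist}_{G'}(\sigma,v)\le\alpha r\,g(v)$ if $g(v)<K$.

For positive weights, (G1) follows from step 1. For zero weights it holds because no zero-weight edge leaves any $B_j$. Property (G2) follows from step 2.

We prove (G3) by induction on $j$. A vertex added to $A_j$ through $x$ has distance at most
$$\alpha r\,g(x)+2r(j-g(x))\le\alpha r(j-1)+2r.$$
Grow adds at most $4Lr$, for a total of at most $\alpha rj$.

A path from $\sigma$ to $u$ in $G'$ corresponds to a path of $G$ that starts in a layer below that of $u$. So (G3) proves the last sentence of the lemma. It also gives
$$\mathrm{dist}_G(u,x)\ge\alpha r\,(K-g(u))\quad\text{whenever }\lambda(x)>\lambda(u).\tag{2}$$
This is trivial if $g(u)=K$. Otherwise some vertex of a lower layer reaches $u$ within distance $\alpha r\,g(u)$. That vertex is at least two layers below $x$, so by (P2) its distance to $x$ exceeds $\alpha Kr$. The triangle inequality gives (2).

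Clearly $\lambda'\ge0$ and $\lambda'(s)=0$.

**Property (P1).** Consider an edge $(u,v)$ of weight $w$, and let $t=\lambda(v)-\lambda(u)$. We must bound $\lambda'(v)-\lambda'(u)=Kt+g(v)-g(u)$.

- If $t<0$, this is negative.
- If $t=0$, it is zero in layer 0, and (G1) applies in the other layers.
- If $t=1$, then (2) shows that the integer $K-g(u)$ is at most $w/(2r)$. Applying (G1) to $(\sigma,v)$ gives $g(v)\le\lceil w/(2r)\rceil$. The sum is at most $\lceil w/r\rceil$.
- If $t\ge2$, then (P1) for $\lambda$ gives $w>(t-1)\alpha Kr$. The difference is less than $K(t+1)\le3K(t-1)\le w/r$.

**Property (P2).** Consider a path from $u$ to $v$ of weight at most $r$, and let $i=\lambda(u)$. All its vertices have layer at most $i+1$. If $\lambda(v)<i$, then $\lambda'(v)<\lambda'(u)$.

If the path visits layer $i+1$, then (2) forces $g(u)=K$, so $\lambda'(u)=Ki$. If in addition $\lambda(v)=i$, then $\lambda'(v)\le Ki$ and we are done.

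In the remaining cases, $v$ is in the highest layer visited. If the path stays in one layer, use (G2), or the fact that $\lambda'$ vanishes on layer 0.

Otherwise, take the suffix of the path that begins with its last edge entering the layer of $v$. That edge comes from a lower layer, so $\mathrm{dist}_{G'}(\sigma,v)\le r$, and (G2) gives $g(v)=1$. If $\lambda(v)=i$, then $\lambda'(v)\le\lambda'(u)$. If $\lambda(v)=i+1$, then $\lambda'(v)=Ki+1=\lambda'(u)+1$. ∎

### 6.3 The Outer Shell

**Lemma 14.** With high probability, exact distances from $s$ can be computed with $2^{O(\sqrt{\log n\log L})}$ calls to Grow and to reachability.

*Proof.* First delete the vertices not reachable from $s$. Put $K=2^{\lceil\sqrt{\log n\log L}\rceil}$.

**One reweighting.** Given an integer $\Delta\ge1$, let $h\ge0$ be the largest integer with $(\alpha K)^h\le\Delta$. Let $\lambda_0$ be 0 on $\mathrm{Ball}^{out}(s,0)$ and 1 elsewhere. It takes one reachability call to compute, and it is an $r$-layering for every $r$.

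View $\lambda_0$ as an $(\alpha K)^h$-layering and apply Refine $h$ times. The result is a 1-layering $\lambda_h$.

Suppose $\mathrm{dist}(s,v)>\Delta$. If $h\ge1$, the first refinement gives $\lambda_1(v)=K$. Each later one multiplies $\lambda(v)-1$ by at least $K$. If $h=0$, then $\lambda_h(v)=1$. In both cases,
$$\lambda_h(v)\ge\frac{K^h}{2}>\frac{\Delta}{2K\alpha^{h+1}}.$$
Reweighting by $\lambda_h$ keeps the weights non-negative integers and increases no distance from $s$. It lowers each distance above $\Delta$ by at least the displayed amount.

**Scaling.** If all distances are at most $2\Delta$, then after $2K\alpha^{h+1}$ such reweightings they are all at most $\Delta$. Do this for powers of two $\Delta$, from a polynomial bound on the distances down to 1. One last reweighting by the current $\lambda_0$ makes all distances zero.

The sum of the price functions is then the original distance function. Every partial sum lies between 0 and that function, so the weights stay polynomially bounded.

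There are $O(\log n)$ values of $\Delta$, and each takes $O(K^2(h+1)\alpha^{h+1})$ calls. Since $h=O(\log n/\log K)$ and $L\le n$, the total is $2^{O(\sqrt{\log n\log L})}$. ∎

### 6.4 Implementation in Both Models (Completing the Main Theorems)

*Proof of Theorem 2.* Combine Lemmas 12 and 14, and answer the reachability calls with Theorem 1. The steps between consecutive calls take $\tilde O(m)$ work and $\tilde O(1)$ span. Since $L\le n$, the factors $L^{O(1)}$ are absorbed into $\Phi$. ∎

*Proof of Corollary 3.* Suppose problem 1 has such an algorithm. Let $L=n^{o(1)}$ be an integer that is at least $\log n$ and bounds the algorithm's loss on all graphs with at most $n^2$ vertices. For large $n$, this covers every graph submitted in Theorem 2. Also $\Phi=n^{o(1)}$, so problem 3 has such an algorithm.

By the Fact in Section 2, an algorithm for problem 3 gives algorithms for problems 2 and 4. An algorithm for problem 2 solves problem 1, and one for problem 4 solves problem 3. ∎

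*Proof of Theorem 4.* Each reachability call in Lemma 14 is a call to Grow on a subgraph with all weights zero. Outside Grow, vertices only exchange their values of $\lambda$ and $g$ with their neighbors. So it suffices to implement one trial of Grow.

When Grow runs on $G'$, identify $z$ with $\sigma$, which always belongs to $A$. Replace $z$ by two copies of a BFS tree of the network. The copies share their root, and their edges have weight zero. One is directed toward the root and the other away from it.

An edge $(v,z)$ now ends at the copy of $v$ in the first tree. An edge $(z,v)$ starts at the copy of $v$ in the second tree. The resulting graph has at most $3n$ vertices and undirected hop-diameter $O(D)$. The network simulates it with constant overhead.

Run the labelled LDD. In $O(D)$ further rounds, check whether a zero-weight edge was removed, and broadcast the label of the root. If none was removed, the vertices to be collected are exactly those that share the root's label. The analysis of Lemma 12 is unchanged. ∎

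## 7 Open Problems

We leave three questions open.

1. Can the overhead in Theorem 2 be made polylogarithmic when the loss is polylogarithmic?
2. Does Theorem 4 hold without labels? Our pointer jumping joins distant vertices, and we do not know how to bound the congestion this causes.
3. How hard is LDD when all weights equal one? Our reduction needs weights that are zero or differ by polynomial factors.
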